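# A Phase Transition of the Shuffling Momentum Gradient Method at Momentum One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The available analyses of the shuffling momentum gradient (SMG) method require a stepsize $\mathcal O(1/(nL))$, where $n$ is the number of losses and $L$ is their smoothness constant. We determine when the factor $1/n$ is necessary for convex losses. Under uniform random reshuffling, the answer changes at the momentum parameter $\beta=1/2$. The largest stable stepsize has order $1/L$ for each $\beta<1/2$, order $1/L$ up to a factor $\ln n$ at $\beta=1/2$, and order $1/(nL)$ for each $\beta>1/2$. Under arbitrary shuffling it has order $1/(L(1+n\beta))$, so the transition moves to $\beta=0$. We also obtain matching upper and lower bounds on the last-iterate rate for interpolation problems satisfying the Łojasiewicz inequality with condition number $\kappa$. For $n\ge\kappa$, optimally tuned SMG with random reshuffling needs $\mathcal O(1)$, $\Theta(\sqrt\kappa)$, or $\Theta(\kappa)$ epochs per digit of accuracy, according as $\beta$ is below, equal to, or above $1/2$. The main tool is an estimate showing that one reshuffled epoch acts as an inexact proximal step.

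**Keywords:** Shuffling momentum gradient method, random reshuffling, stability threshold, last-iterate convergence, Łojasiewicz inequality

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{j=1}^n f_j(x)\Big\},\tag{1}$$

where $f_j$ is the loss of the $j$-th sample. Shuffling methods visit every loss once per epoch. The shuffling momentum gradient (SMG) method of Tran et al. (2021) mixes the current component gradient $g_i^t$ with the average $\tilde v_{t-1}$ of the gradients computed in the previous epoch:

$$x_{i+1}^t=x_i^t-\alpha\big(\beta\tilde v_{t-1}+(1-\beta)g_i^t\big).\tag{2}$$

Unlike heavy-ball momentum, the vector $\tilde v_{t-1}$ stays frozen for $n$ steps.

Liang and Xu (2025) prove last-iterate convergence of SMG under arbitrary shuffling. Their theorems treat all $\beta\in[0,1)$ alike and, like the earlier ones, use stepsizes $\mathcal O(1/(nL))$. With such a stepsize, an entire epoch is comparable to one step of gradient descent. The restriction could be an artifact of the proofs, but it could also be the price of following one stale direction $n$ times. This leads to our question:

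*For which momentum parameters can SMG use a stepsize that does not decay like $1/n$?*

We answer it for convex losses. In this setting the factor $1/n$ is unnecessary when $\beta=0$, so any obstruction is caused by the momentum.

### 1.1 Related work

Tran et al. (2021) give non-convex complexity bounds for SMG. Liang and Xu (2025) prove convergence of its iterates under the Kurdyka-Łojasiewicz inequality, building on Li et al. (2023). The closest study of SMG is Tran et al. (2024). For convex losses and $\alpha=\mathcal O(1/(nL))$, they obtain the error

$$\mathcal O\Big(\frac1{1-\beta}\Big(\frac{D^2}{n\alpha T}+nL\alpha^2\sigma^2\Big)\Big)$$

after $T$ epochs, where $D$ is the initial distance to a minimizer and $\sigma^2$ is the gradient variance there. Their strongly convex bound needs order $\kappa$ epochs per digit. The analysis of reshuffled heavy-ball momentum by Qiu et al. (2024) also uses stepsizes inversely proportional to the epoch length.

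Larger steps are known without momentum. Nagaraj et al. (2019) allow steps of order $1/L$ under bounded gradients, and Liu (2026) removes that assumption and covers every $\alpha<2/L$. Chen and Zhang (2026) bound the last iterate for $\alpha=\mathcal O(1/(L\ln(nT)))$.

We borrow three ideas. The first is the permutation-swap coupling used in the three papers just mentioned, of which Lemma 3 is a variant. The second is comparison with a moving average of the iterates (Zamani and Glineur, 2023; Liu and Zhou, 2024). The third, which serves only as motivation, is the stability theory of the $\theta$-method for stiff differential equations (Hairer and Wanner, 1996).

### 1.2 Contribution

- Under uniform random reshuffling, the stability threshold of SMG is $1/(L(1+n(2\beta-1)_+))$, up to a factor that is logarithmic near $\beta=1/2$ and constant elsewhere (Theorem 1).
- For every $\beta\le1/2$, SMG attains the best known averaged convex rate of random reshuffling, up to $\ln n$. For interpolation problems, this improves the known SMG bound by a factor of order $n/\ln n$ (Theorem 2).
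- Under arbitrary shuffling, the threshold is $1/(L(1+n\beta))$ up to absolute constants (Theorem 3).
- Under the Łojasiewicz inequality, we find the optimal last-iterate linear rate as a function of $n$, $\kappa$, and $\beta$, up to the same logarithm (Corollary 1 and Theorem 5).

### Notations

Let $[n]=\{1,\dots,n\}$ and $a_\pm=\max\{\pm a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\mathbb E_t$ denotes expectation conditional on the first $t$ epochs. We write

$$\delta=1-2\beta,\qquad r=\frac\beta{1-\beta},\qquad\gamma=(1-\beta)\alpha,\qquad h=n\gamma,\qquad H=n\alpha,\tag{3}$$

so that $(1+r)h=H$ and $(1-r)h=H\delta$. We also set

$$\Lambda_\tau=1+\ln\frac1\tau,\quad\tau_*=\max\Big\{\delta,\frac1n\Big\},\quad\Lambda=\Lambda_{\tau_*},\quad\nu=(1-\beta)^2\min\{\alpha,nL\alpha^2\}\sigma^2.\tag{4}$$

A sequence $z_t$ *diverges exponentially* if $\limsup_t\|z_t\|^{1/t}>1$.

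## 2. Algorithm and Assumptions

### 2.1 Shuffling momentum gradient algorithm

**Algorithm 1** (SMG with a constant stepsize)

**Require:** $\alpha>0$, $0\le\beta<1$, $\tilde x_0\in\mathbb R^d$, and $\tilde v_0=0$. For $t=1,2,\dots$:

1. Set $x_0^t=\tilde x_{t-1}$ and choose a permutation $\pi^t$ of $[n]$.
2. For $i=0,\dots,n-1$, compute $g_i^t=\nabla f_{\pi^t(i+1)}(x_i^t)$ and apply (2).
3. Set $\tilde x_t=x_n^t$ and $\tilde v_t=\frac1n\sum_{i=0}^{n-1}g_i^t$.

*Uniform sampling* means that the permutations are independent and uniformly distributed. With the auxiliary point $y_t=\tilde x_t-rh\tilde v_t$, summing (2) gives

$$\tilde x_{t+1}=y_t-h\tilde v_{t+1},\qquad y_{t+1}=y_t-H\tilde v_{t+1}.\tag{5}$$

### 2.2 Basic assumptions

**Assumption 1** *Each $f_j$ is convex with an $L$-Lipschitz gradient, and $X^*=\arg\min F$ is non-empty.*

Every convex $L$-smooth function $\phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)

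$$\frac{\|\nabla\phi(x)-\nabla\phi(z)\|^2}{2L}\le\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle\le\frac L2\|x-z\|^2.\tag{6}$$

It follows that $x\mapsto x-\gamma\nabla\phi(x)$ is nonexpansive for $\gamma L\le2$, and that each $\nabla f_j$ is constant on $X^*$. We write $F^*=\min F$, $D=\operatorname{dist}(\tilde x_0,X^*)$, and $\sigma^2=\frac1n\sum_j\|\nabla f_j(x^*)\|^2$ for $x^*\in X^*$. The case $\sigma=0$ is called *interpolation*.

**Assumption 2** *For some $\mu\in(0,L]$ and all $x$, we have $F(x)-F^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)$.*

Assumption 2 is needed only in Section 4, where $\kappa=L/\mu$. It follows from the global Łojasiewicz inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$ (Karimi et al., 2016), and it allows multiple minimizers.

## 3. Stability Thresholds and Convergence Rate for Convex Objectives

This section identifies the admissible stepsizes. The proofs are in Appendix B.

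An epoch of SMG is an epoch of plain shuffling with stepsize $\gamma$, applied to the tilted losses $f_j+\langle r\tilde v_{t-1},\cdot\rangle$. Their average need not be bounded below, so we need a description of one epoch that does not refer to a minimizer.

**Lemma 1** *Let $\phi_1,\dots,\phi_n$ be convex and $L$-smooth, with average $\Phi$, and let $N(z)=\frac1n\sum_j\|\nabla\phi_j(z)\|^2$. Fix $x_0$, draw $\pi$ uniformly, and set $x_{i+1}=x_i-\gamma\nabla\phi_{\pi(i+1)}(x_i)$. Let $k\in[1,n/12]$ and $\ell=1+\ln(n/k)$, and suppose $\gamma L\ell\le10^{-6}$. Define*

$$q=\arg\min_z\Big\{\Phi(z)+\frac5h\|z-x_0\|^2\Big\},\qquad A=\frac{\|q-x_0\|^2}h.$$

*Then there is a point $p^+$, depending on $\pi$, such that*

$$\mathbb E\Big[\Phi(p^+)+\frac{\|x_n-p^+\|^2}{4\gamma k}+\frac{\|x_n-x_0\|^2}{2h}\Big]\le\Phi(q)+5A+C\gamma\ell N(q).\tag{7}$$

*Moreover, every fixed $z$ satisfies*

$$\frac{\mathbb E\|x_n-z\|^2-\|x_0-z\|^2}{2h}\le\Phi(z)-\Phi(q)+CA+C\gamma\ell\big(N(q)+N(z)\big).\tag{8}$$

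The coefficient $1/(2h)$ in (7) is exactly what is needed to pay for the tilt when $r\le1$, that is, when $\beta\le1/2$. This gives the following recursion.

**Lemma 2** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let Assumption 1 hold, let the sampling be uniform, and suppose that for some $\tau\in[1/n,\tau_*]$,*

$$\alpha L(\Lambda_\tau+n\delta_-)\le c_0.\tag{9}$$

*Then there are points $p_t$ and numbers $W_t$, determined by the first $t$ epochs, such that*

$$V_t(x^*)=\frac{\|y_t-x^*\|^2}{2H}+W_t,\qquad\mathcal D_t=F(p_t)-F^*+\frac{\|\tilde x_t-p_t\|^2}{\tau H}+\Big(H\delta_++\frac1L\Big)\|\tilde v_t\|^2$$

*satisfy, for all $t\ge1$ and $x^*\in X^*$,*

$$\tfrac13H\|\tilde v_t\|^2\le W_t\le C\big(\mathcal D_t+H\|\tilde v_t\|^2\big),\tag{10}$$

$$\mathbb E_tV_{t+1}(x^*)\le V_t(x^*)-c\mathcal D_t+C\Lambda_\tau\nu,\tag{11}$$

$$\mathbb EV_1(x^*)\le C\|\tilde x_0-x^*\|^2/H+C\Lambda_\tau\nu.\tag{12}$$

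*If $\sigma=0$ and $HL\le1/16$, these conclusions hold pathwise for arbitrary permutations, without condition (9).*

### 3.1 Stability of SMG under uniform sampling

**Theorem 1** *Consider Algorithm 1 with uniform sampling.*

*(a) If Assumption 1 holds, $\sigma=0$, and $\alpha L(\Lambda+n\delta_-)\le c_0$, then $\tilde x_T$ converges almost surely to a minimizer.*

*(b) If $\alpha L(1+n\delta_-)\ge90$, then $\tilde x_T$ diverges exponentially from $\tilde x_0=(1,1)$ for the identical losses $f_j(x)=\frac12x^\top\operatorname{diag}(L/5,L)x$.*

**Remark 1** For $\beta<1/2$ we have $\Lambda\le1+\ln(1/(1-2\beta))$, which does not depend on $n$. For $2\beta-1\ge(\ln n)/n$, the two parts agree up to an absolute constant. The critical value $\beta=1/2$ is the one used in the experiments of Tran et al. (2021).

To see why it is critical, imagine replacing each epoch by an exact proximal step. Then $\tilde v_t=\nabla F(\tilde x_t)$, and (5) becomes

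$$\tilde x_{t+1}=\tilde x_t-H\big((1-\beta)\nabla F(\tilde x_{t+1})+\beta\nabla F(\tilde x_t)\big).$$

This is the $\theta$-method, which is A-stable exactly when $\beta\le1/2$.

The next theorem does not assume interpolation.

**Theorem 2** *Let Assumption 1 hold, let the sampling be uniform, and suppose $\alpha L(1+\ln n+n\delta_-)\le c_0$. Then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big[F(\tilde x_t)-F^*\big]\le C\Big(\frac{D^2}{n\alpha T}+(1+\ln n)(1-\beta)^2\min\{\alpha,nL\alpha^2\}\sigma^2\Big).$$

**Remark 2** For $\beta\le1/2$, optimizing the stepsize gives, up to a factor $1+\ln n$, the rate

$$\frac{LD^2}{nT}+\min\Big\{\frac{\sigma D}{\sqrt{nT}},\Big(\frac{L\sigma^2D^4}{nT^2}\Big)^{1/3}\Big\}.$$

Liu (2026) obtains this rate for $\beta=0$. In the bound of Tran et al. (2024), the first term is $LD^2/T$.

### 3.2 Stability of SMG under arbitrary shuffling

Without randomness, the range $0<\beta\le1/2$ loses its advantage.

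**Theorem 3** *Consider Algorithm 1.*

*(a) If Assumption 1 holds, $\sigma=0$, and $\alpha L(1+n\beta)\le1/8$, then $\tilde x_T$ converges to a minimizer for every sequence of permutations.*

*(b) If $\alpha L(1+n\beta)\ge2.5\cdot10^5$, then there are convex $L$-smooth quadratic forms on $\mathbb R^2$ with $\nabla^2F\succeq(L/2000)I$, a fixed order, and an initial point for which $\tilde x_T$ diverges exponentially.*

**Remark 3** In the main example for part (b), the last losses of each epoch turn the iterate through the angle $\pi$ while barely shrinking it. The frozen momentum then pushes it outward during the next epoch. For fixed $0<\beta\le1/2$ and large $n$, Theorems 1 and 3 give stepsizes at which the same problem is solved under uniform sampling and diverges under a fixed order.

## 4. Last-iterate Convergence Rate under the Łojasiewicz Inequality

This section shows how the thresholds govern the speed of convergence. The proofs are in Appendix C.

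### 4.1 Linear convergence of SMG

**Theorem 4** *Let Assumptions 1 and 2 hold, let the sampling be uniform, and suppose $\alpha L(\Lambda+n\delta_-)\le c_0$. Then for every $T\ge1$,*

$$\mathbb E\operatorname{dist}^2(\tilde x_T,X^*)\le Ce^{-c\rho T}D^2+\frac{CH\Lambda\nu}\rho,\qquad\rho=\min\Big\{H\mu,\ \delta_++\frac1{HL}\Big\}.$$

*If $\sigma=0$ and $\alpha=1/(16nL)$, then $\operatorname{dist}^2(\tilde x_T,X^*)\le Ce^{-cT/\kappa}D^2$ for arbitrary permutations.*

The best rate is described by

$$\psi=(1-2\beta)+\sqrt{(1-2\beta)^2+1/\kappa}.\tag{13}$$

For fixed $\beta$ below, at, or above $1/2$, this has order $1$, $\kappa^{-1/2}$, or $\kappa^{-1}$, respectively.

**Corollary 1** *Let Assumptions 1 and 2 hold with $\sigma=0$. Under uniform sampling with $\alpha=\frac{c_0}{2nL}\min\{n/\Lambda,\kappa\psi\}$,*

$$\mathbb E\operatorname{dist}^2(\tilde x_T,X^*)\le C\exp\Big(-cT\min\Big\{\frac n{\kappa\Lambda},\psi\Big\}\Big)D^2.$$

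### 4.2 Optimality of the rate

**Theorem 5** *Let $n$, $\alpha$, and $\beta$ be arbitrary.*

*(a) If $\kappa\ge5$, then the identical losses $f_j(x)=\frac12x^\top\operatorname{diag}(\mu,L/5,L)x$ and $\tilde x_0=(1,1,1)$ give*

$$\limsup_{T\to\infty}\|\tilde x_T\|^{1/T}\ge1-C\min\{n/\kappa,\psi\}.$$

*(b) If $\kappa\ge2000$, then there are quadratic forms satisfying Assumptions 1 and 2 with $X^*=\{0\}$, a fixed order, and an initial point such that*

$$\limsup_{T\to\infty}\|\tilde x_T\|^{1/T}\ge1-\frac{Cn}{\kappa(1+n\beta)}.$$

**Remark 4** Corollary 1 and Theorem 5(a) agree up to absolute constants when $n\ge\kappa\psi\Lambda$, and up to $\Lambda$ otherwise. The transition takes place in the window $|\beta-1/2|\lesssim\kappa^{-1/2}$. At $\beta=1/2$ and large $n$, the optimal rate is attained at $\alpha\asymp\sqrt\kappa/(nL)$, well below the stability threshold.

**Table 1:** SMG on convex interpolation problems, for fixed $\beta$ and $n\ge\kappa$. Constants may depend on $\beta$.

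| Source | Sampling | Momentum | Order of stable stepsize | Epochs per digit |
|---|---|---|---|---|
| Tran et al. (2024) | uniform | any | at least $1/(nL)$ | $\mathcal O(\kappa)$ if strongly convex |
| This paper | uniform | $\beta<1/2$ | $1/L$ | $\mathcal O(1)$ |
| This paper | uniform | $\beta=1/2$ | between $1/(L\ln n)$ and $1/L$ | $\Theta(\sqrt\kappa)$ |
| This paper | uniform | $\beta>1/2$ | $1/(nL)$ | $\Theta(\kappa)$ |
| This paper | worst order | $\beta>0$ | $1/(nL)$ | $\Theta(\kappa)$ |

## 5. Conclusion

For convex losses, the factor $1/n$ in the stepsize of SMG is necessary for every positive momentum under arbitrary shuffling, but only for $\beta>1/2$ under uniform sampling. The same value separates three last-iterate rates. We have not determined whether the logarithmic factor near $\beta=1/2$ is necessary, and we have not optimized the absolute constants. The thresholds for a single random shuffle and for non-convex losses are also left open.

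## Appendix A. Basic Estimates of SMG

Lemma 3 controls the sampling bias, Lemma 4 treats arbitrary permutations, and Lemma 5 treats identical quadratics.

**Lemma 3** *Consider the iteration of Lemma 1 with $\gamma L\le1/4$, and let $\bar N=\frac1n\sum_{l=0}^{n-1}\mathbb EN(x_l)$. Let $0\le i<n$, and let $z$ be a convex combination, with deterministic weights, of $x_0,\dots,x_i$ and a fixed point. Then*

$$\frac{\mathbb E\big[\|x_{i+1}-z\|^2-\|x_i-z\|^2\big]}{2\gamma}\le\mathbb E\big[\Phi(z)-\Phi(x_i)\big]+2\gamma\,\mathbb EN(z)+34\gamma\bar N.\tag{14}$$

**Proof** Put $j=\pi(i+1)$, $g_l=\nabla\phi_{\pi(l+1)}(x_l)$, and $\bar G=\frac1n\sum_{l=0}^{n-1}\mathbb E\|g_l\|^2$. Draw an independent uniform position $J\in[n]$, and obtain $\pi'$ from $\pi$ by exchanging positions $J$ and $i+1$. Primes denote quantities computed from $\pi'$. The permutation $\pi'$ is uniform and independent of $J$. Hence $j=\pi'(J)$ is uniform and independent of $\pi'$.

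Set $\Delta=\gamma\|g_{J-1}-\nabla\phi_j(x_{J-1})\|$ if $J\le i$, and $\Delta=0$ otherwise. Nonexpansiveness gives $\|x_l-x_l'\|\le\Delta$ for $l\le i$, so $\|z-z'\|\le\Delta$. For each value $J\le i$, the two gradients in $\Delta$ have the same law. Thus $\mathbb E\Delta^2\le4\gamma^2\bar G$, and

$$\mathbb E\|g_i\|^2\le2\mathbb E\|\nabla\phi_j(x_i')\|^2+2L^2\mathbb E\Delta^2\le2\mathbb EN(x_i)+\bar G/2.$$

Averaging over $i$ gives $\bar G\le4\bar N$, and therefore $\mathbb E\Delta^2\le16\gamma^2\bar N$.

Next, both inequalities in (6) give

$$\begin{aligned}\langle g_i,z-x_i\rangle&\le\phi_j(z')-\phi_j(x_i)-\frac{\|g_i-\nabla\phi_j(z')\|^2}{2L}+\|g_i\|\Delta\\&\le\phi_j(z')-\phi_j(x_i')-\frac{\|g_i-\nabla\phi_j(z')\|^2}{2L}+2\|g_i\|\Delta+\frac L2\Delta^2.\end{aligned}$$

We use $2\|g_i\|\Delta\le\frac\gamma2\|g_i\|^2+2\Delta^2/\gamma$ and $\|g_i\|^2\le2\|g_i-\nabla\phi_j(z')\|^2+2\|\nabla\phi_j(z')\|^2$. Since $\gamma L\le1/4$,

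$$\langle g_i,z-x_i\rangle+\frac\gamma2\|g_i\|^2\le\phi_j(z')-\phi_j(x_i')+2\gamma\|\nabla\phi_j(z')\|^2+\frac{17\Delta^2}{8\gamma}.$$

Taking expectations yields (14). ■

**Lemma 4** *Let Assumption 1 hold and $\alpha L(1+n\beta)\le1/8$. Fix $x^*\in X^*$, and define*

$$V_t=\frac{\|y_t-x^*\|^2}{2H}+\frac{\|\tilde v_t\|^2}{4L},\qquad\xi_i=\sum_{l=1}^i\nabla f_{\pi^{t+1}(l)}(x^*),\qquad\Sigma=\frac1n\sum_{i=0}^{n-1}\|\xi_i\|^2.$$

*Then for arbitrary permutations and all $t\ge0$,*

$$V_{t+1}\le V_t-\frac{F(\tilde x_t)-F^*}{3(1+3H^2L^2)}-\frac{\|\tilde v_t\|^2}{8L}+2L\gamma^2\Sigma.\tag{15}$$

**Proof** Write $v=\tilde v_t$, $v^+=\tilde v_{t+1}$, $x_i=x_i^{t+1}$, and $d_i=g_i^{t+1}-\nabla f_{\pi^{t+1}(i+1)}(x^*)$. Set

$$\Pi=\frac1n\sum_i\langle d_i,x_i-x^*\rangle,\qquad G=\frac1n\sum_i\|d_i\|^2.$$

We have $v^+=\frac1n\sum_id_i$, so (6) gives $\|v^+\|^2\le G\le L\Pi$. Also,

$$y_t=x_i-\alpha\beta(n-i)v+\gamma\sum_{l<i}d_l+\gamma\xi_i,\qquad2\sum_i\sum_{l<i}\langle d_i,d_l\rangle=n^2\|v^+\|^2-nG.$$

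Together with (5), these identities give

$$\begin{aligned}\frac{\|y_{t+1}-x^*\|^2-\|y_t-x^*\|^2}{2H}&=-\Pi+\frac{\alpha\beta}n\sum_i(n-i)\langle d_i,v\rangle+\frac{H\beta}2\|v^+\|^2+\frac\gamma2G-\frac\gamma n\sum_i\langle d_i,\xi_i\rangle\\&\le-\Pi+\Big(H\beta+\frac\gamma2+\frac1{4L}\Big)G+\frac{H\beta}2\|v\|^2+L\gamma^2\Sigma.\end{aligned}$$

Consequently,

$$V_{t+1}-V_t\le-\frac38\Pi-\frac3{16L}\|v\|^2+L\gamma^2\Sigma.$$

To bound $\Pi$ from below, let $\phi=f_{\pi^{t+1}(i+1)}-\langle\nabla f_{\pi^{t+1}(i+1)}(x^*),\cdot\rangle$. By (6) and Young's inequality,

$$\phi(x_0)\le\phi(x_i)+\frac{\|d_i\|^2}{2L}+L\|x_0-x_i\|^2\le\phi(x^*)+\langle d_i,x_i-x^*\rangle+L\|x_0-x_i\|^2.$$

Average over $i$ and use $\|x_0-x_i\|^2\le3(H^2\beta^2\|v\|^2+H^2G+\gamma^2\|\xi_i\|^2)$ to obtain

$$F(\tilde x_t)-F^*\le(1+3H^2L^2)\Pi+\frac3{64L}\|v\|^2+3L\gamma^2\Sigma.$$

Since $-\frac38\Pi\le-\frac13\Pi$, this proves (15). ■

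**Lemma 5** *Let $f_j(x)=ax^2/2$ on $\mathbb R$ for all $j$, where $a>0$, and let $\tilde x_0=1$. Put*

$$\varrho(a)=\limsup_t|\tilde x_t|^{1/t},\qquad\theta=(1-\gamma a)^n,\qquad\chi=\frac{1-\theta}{ha}.$$

*If $\theta\ne1$, then both roots of $P(z)=z^2-(\theta-r(1-\chi))z+r(\chi-\theta)$ have modulus at most $\varrho(a)$. Furthermore,*

$$P(1)=(1+r)(1-\theta)=Ha\chi,\qquad P(-1)=(1-r)(1+\theta)+2r\chi.\tag{16}$$

*If $\varrho(L)\le1$ and $\varrho(L/5)\le1$, then $\chi\le20/(HL)$ for $a=L/5$, and*

$$\gamma L<5,\qquad HL\delta_-\le40,\qquad\alpha L<50.\tag{17}$$

**Proof** One epoch multiplies $(\tilde x_t,h\tilde v_t)^\top$ by

$$\begin{pmatrix}\theta&-r\chi\\1-\theta&-r(1-\chi)\end{pmatrix},$$

whose characteristic polynomial is $P$. Substitution gives (16).

If $z_1,z_2$ are the roots, then $\tilde x_{t+1}-z_2\tilde x_t=z_1^t(\theta-z_2)$. When $r>0$ and $\theta\ne1$, we have $P(\theta)=r\chi(1-\theta)\ne0$. Hence $|z_1|\le\varrho(a)$, and the same holds for $z_2$. When $r=0$, the roots are $0$ and $\theta$, and $\tilde x_t=\theta^t$.

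Roots in the closed unit disk imply $0\le P(\pm1)\le4$. If $\gamma L\ge5$, the choice $a=L$ would give $|P(1)|\ge|1-\theta|\ge5$. Thus $\gamma L<5$.

For $a=L/5$ we then have $0<\theta<1$, and $P(1)\le4$ gives $\chi\le20/(HL)$. If $r>1$, then $P(-1)\ge0$ gives $\chi\ge(r-1)/(2r)\ge\delta_-/2$. Therefore $HL\delta_-\le40$. Finally, $\alpha L=2\gamma L-\alpha L\delta<50$. ■

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Define

$$k_i=k+\frac{n-i}2,\qquad z_0=q,\qquad z_{i+1}=\frac{k_{i+1}z_i+x_i}{k_{i+1}+1},\qquad p^+=z_n.$$

Let $\mathcal N=\max\{\bar N,\max_{0\le i\le n}\mathbb EN(z_i)\}$, which is finite, and put $\omega=36\gamma\mathcal N$.

With $w_i=z_{i+1}-z_i$, we have $x_i-z_{i+1}=k_{i+1}w_i$ and $x_i-z_i=(k_i+\frac12)w_i$. Convexity gives $k_{i+1}(\Phi(z_{i+1})-\Phi(z_i))\le\Phi(x_i)-\Phi(z_{i+1})$. Applying (14) with $z=z_{i+1}$, we find

$$\begin{aligned}\mathbb E\Big[\Phi(z_{i+1})-\Phi(z_i)+\frac{\|x_{i+1}-z_{i+1}\|^2}{2\gamma k_{i+1}}\Big]&\le\frac{k_{i+1}}{2\gamma}\mathbb E\|w_i\|^2+\frac\omega{k_{i+1}}\\&\le\mathbb E\Big[\frac{\|x_i-z_i\|^2}{2\gamma k_i}-\frac3{4\gamma}\|w_i\|^2\Big]+\frac\omega{k_{i+1}},\end{aligned}$$

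where the last step uses $(k_i+\frac12)^2/k_i\ge k_{i+1}+\frac32$.

We have $k_0\ge n/2$ and $\sum_{i=1}^nk_i^{-1}\le1+2\ln(1+\frac n{2k})\le2\ell$. Summation and the Cauchy-Schwarz inequality therefore give, for $0\le i\le n$,

$$\mathbb E\Big[\Phi(z_i)+\frac{\|x_i-z_i\|^2}{2\gamma k_i}+\frac{3\|z_i-q\|^2}{4h}\Big]\le\Phi(q)+A+2\ell\omega.\tag{18}$$

It remains to bound $\omega$. Let $B(z)=\Phi(z)-\Phi(q)-\langle\nabla\Phi(q),z-q\rangle\ge0$. Since $\nabla\Phi(q)=10(x_0-q)/h$,

$$|\langle\nabla\Phi(q),z-q\rangle|\le100A+\frac{\|z-q\|^2}{4h}.$$

Using this and $k_i\le n$ in (18), we obtain

$$\mathbb E\Big[B(z_i)+\frac{\|x_i-z_i\|^2+\|z_i-q\|^2}{2h}\Big]\le101A+2\ell\omega.\tag{19}$$

In particular, $\mathbb E\|x_i-q\|^2/(4h)\le101A+2\ell\omega$, so $\mathbb E|\langle\nabla\Phi(q),x_i-q\rangle|\le201A+2\ell\omega$. Averaging (14) over $i$ for a fixed $z$ now gives

$$\frac{\mathbb E\|x_n-z\|^2-\|x_0-z\|^2}{2h}+\frac1n\sum_{i=0}^{n-1}\mathbb EB(x_i)\le\Phi(z)-\Phi(q)+201A+3\ell\omega+2\gamma N(z).\tag{20}$$

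Taking $z=q$ shows that $\frac1n\sum_i\mathbb EB(x_i)\le202A+4\ell\omega$.

By (6), every $z$ satisfies $N(z)\le2N(q)+4LB(z)$. Combining this with (19) and the last estimate gives

$$\mathcal N\le2N(q)+808LA+576\gamma L\ell\,\mathcal N.$$

Since $\gamma L\ell\le10^{-6}$, we conclude that $\mathcal N\le4N(q)+1616LA$, and hence

$$2\ell\omega\le288\gamma\ell N(q)+A.\tag{21}$$

Equations (20) and (21) prove (8). For (7), the Cauchy-Schwarz inequality gives

$$\frac{\|x_n-x_0\|^2}{2h}\le\frac{3\|z_n-q\|^2}{4h}+\frac{3\|x_n-z_n\|^2}h+3A.$$

Combine this with (18) for $i=n$, the bound $3/h\le1/(4\gamma k)$, and (21). ■

### B.2 Proof of Lemma 2

First suppose $HL\le1/16$. Lemma 4 applies, and we take $p_t=\tilde x_t$ and $W_t=\|\tilde v_t\|^2/(4L)$. The vectors $\nabla f_j(x^*)$ sum to zero, so under uniform sampling their cross terms in $\mathbb E_t\|\xi_i\|^2$ are non-positive. Thus $L\gamma^2\mathbb E_t\Sigma\le nL\gamma^2\sigma^2=\nu$, and (10)–(12) follow from (15). If $\sigma=0$, then $\Sigma=0$ for every permutation, which gives the last assertion.

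Now suppose $HL>1/16$. Condition (9) implies $1/n+\delta_-\le16c_0$. We will fix an absolute constant $c_1\le1/12$ first, and then a sufficiently small $c_0\le c_1/16$. In particular,

$$r\le2,\qquad H/3\le h\le H,\qquad1/h\le48L,\qquad\gamma\sigma^2\le C\nu.$$

Set $k=\max\{1,c_1\tau n\}$, $\lambda=\gamma k$, and $\ell=1+\ln(n/k)$. Then

$$c_1\tau h\le\lambda\le\min\{\tau,c_1\}h,\qquad\lambda\le\gamma+c_1H\delta_+,\qquad\ell\le\big(1+\ln(1/c_1)\big)\Lambda_\tau.\tag{22}$$

Lemma 1 therefore applies once $c_0$ is small enough. The constants in Steps 1–3 do not depend on $c_0$ or $c_1$.

**Step 1: the tilted problem.** Condition on the first $t$ epochs. Write $x=\tilde x_t$, $v=\tilde v_t$, $y=y_t$, and $b=rv$, and let a superscript $+$ denote the next epoch. Apply Lemma 1 at $x_0=x$ to

$$\phi_j(z)=f_j(z)-F^*+\langle b,z-x\rangle,$$

and define $p_{t+1}=p^+$. Write $p=p_t$ if $t\ge1$, and $p=x^*$ if $t=0$. Set

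$$e=x-p,\qquad R=\Phi(p)+\frac5h\|e\|^2-\Phi(q)-5A,\qquad S=F(p)-F^*+R+\frac{\|e\|^2}h.$$

The optimality condition for $q$ gives $R=B(p)+5\|p-q\|^2/h$. Hence $B(p)\le R$ and $A\le R+2\|e\|^2/h\le2S$. Using (6) between $q$ and $p$, and between $p$ and $x^*$,

$$\frac1n\sum_j\|\nabla f_j(q)-\nabla f_j(x^*)\|^2\le4LB(p)+4L(F(p)-F^*)\le4LS.$$

Since $b=\nabla\Phi(q)-\nabla F(q)$ and $\|\nabla\Phi(q)\|^2=100A/h$, it follows that

$$\|b\|^2\le CLS,\qquad N(q)+N(x^*)\le C(LS+\sigma^2).\tag{23}$$

We collect the error terms in

$$\Xi=\lambda\|b\|^2+\|b\|\|e\|+\frac{\|e\|^2}h+\gamma\ell(LS+\sigma^2).$$

**Step 2: the energy estimate.** Let $\mathcal E=F(p)-F^*+\frac h2\|v\|^2$. By (5), $hv^+=x-x^+-hb$, so

$$\Phi(p^+)+\frac{\|x^+-x\|^2}{2h}=\mathcal E^+-\frac h2\|b\|^2-\langle b,e^+\rangle.$$

Also, $\Phi(q)+5A=F(p)-F^*-\langle b,e\rangle+5\|e\|^2/h-R$. Substitute both identities in (7), and use $\langle b,e^+\rangle\le2\lambda\|b\|^2+\|e^+\|^2/(8\lambda)$. With (23), this gives

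$$\mathbb E_t\Big[\mathcal E^++\frac{\|e^+\|^2}{8\lambda}\Big]\le\mathcal E-R-\frac h2(1-r^2)\|v\|^2+C\Xi.\tag{24}$$

**Step 3: the distance estimate.** Let $Q=\|y-x^*\|^2/(2H)-rh\|v\|^2/2$. Expanding the squares with (5) and $y=x-hb$ gives

$$Q^+-Q=\frac{\|x^+-x^*\|^2-\|x-x^*\|^2}{2h}+\langle b,x-x^*\rangle+\frac h2r(1-r)\|v\|^2.$$

Apply (8) with $z=x^*$. The term $\Phi(x^*)=\langle b,x^*-x\rangle$ cancels the inner product above. The expression for $\Phi(q)$ in Step 2 and the bound on $A$ then give

$$\mathbb E_tQ^+\le Q-(F(p)-F^*)+C_1R+\frac h2r(1-r)\|v\|^2+C\Xi\tag{25}$$

for an absolute constant $C_1$.

Put $K=C_1+4$ and $U=Q+K\mathcal E$, and add $K$ times (24) to (25). The explicit coefficient of $\|v\|^2$ is $-\frac12H\delta(K+(K-1)r)$. When $\delta<0$ we have $\|v\|\le\|b\|$. Thus, for an absolute constant $C_2\ge1$,

$$\mathbb E_t\Big[U^++\frac{\|e^+\|^2}{2\lambda}\Big]\le U-S-2H\delta_+\|v\|^2+C_2\big(\Xi+H\delta_-\|b\|^2\big).\tag{26}$$

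**Step 4: absorbing the errors.** For $t\ge1$ define

$$W_t=K(F(p)-F^*)+\frac{(K-r)h}2\|v\|^2+\frac{\|e\|^2}{2\lambda}.$$

Then $V_t=U+\|e\|^2/(2\lambda)$. Choose $c_1=1/(12C_2^2)$, so that (10) follows from (22). Young's inequality and (22) give

$$C_2\Big(\lambda\|b\|^2+\|b\|\|e\|+\frac{\|e\|^2}h\Big)\le\frac{\|e\|^2}{4\lambda}+3C_2^2\lambda\|b\|^2\le\frac{\|e\|^2}{4\lambda}+H\delta_+\|v\|^2+C\gamma\|b\|^2,$$

where we used $\|b\|\le\|v\|$ for $\delta>0$.

By (23), the term $C\gamma\|b\|^2$ and the remaining errors in (26) total at most $C(\gamma\ell+H\delta_-)LS+C\gamma\ell\sigma^2$. By (9), the first part is at most $S/2$ when $c_0$ is small. Hence

$$\mathbb E_tV_{t+1}\le V_t-\frac S2-\frac{\|e\|^2}{4\lambda}-H\delta_+\|v\|^2+C\Lambda_\tau\nu.$$

If $r\ge1/2$, then (23) gives $\|v\|^2/L\le CS$. If $r<1/2$, then $\delta>1/3$ and $1/L\le48H\delta_+$. In both cases (11) follows.

Finally, at $t=0$ we have $v=b=0$, $e=\tilde x_0-x^*$, and $\Phi\ge0$. Thus $S\le6\|e\|^2/h$ and $U=\|e\|^2/(2H)$, and (26) gives (12). ■

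### B.3 Proof of Theorem 1

(a) Apply Lemma 2 with $\tau=\tau_*$ and $\nu=0$. Each $V_t(x^*)$ is a non-negative supermartingale, and $\sum_t\mathbb E\mathcal D_t<\infty$. Almost surely, therefore, the quantities

$$\tilde v_t,\qquad W_t,\qquad\tilde x_t-p_t,\qquad\tilde x_t-y_t,\qquad F(p_t)-F^*$$

all tend to zero. Almost surely, $\|y_t-x^*\|$ also converges for every $x^*$ in a countable dense subset of $X^*$, and hence for every $x^*\in X^*$.

The sequence $y_t$ is thus bounded, and it has a cluster point $\bar x\in X^*$. The convergent sequence $\|y_t-\bar x\|$ must have limit zero, so $\tilde x_t\to\bar x$.

(b) The coordinates evolve independently. If neither diverges exponentially, then (17) gives $\alpha L(1+n\delta_-)<90$. ■

### B.4 Proof of Theorem 2

Apply Lemma 2 with $\tau=1/n$, so that $\tau H=\alpha\le1/L$. By (6),

$$F(\tilde x_t)-F^*\le2(F(p_t)-F^*)+L\|\tilde x_t-p_t\|^2\le2\mathcal D_t.$$

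Sum (11) over $1\le t\le T$, and use (12) with the minimizer closest to $\tilde x_0$. ■

### B.5 Proof of Theorem 3

(a) Lemma 4 applies with $\Sigma=0$. It gives $\tilde v_t\to0$, $F(\tilde x_t)\to F^*$, and convergence of $\|y_t-x^*\|$ for every $x^*\in X^*$. The cluster point argument of Section B.3 finishes the proof.

(b) If the example of Theorem 1(b) diverges exponentially, we use it. Otherwise (17) holds. We then have $\beta<2/3$, because $\beta\ge2/3$ would imply $\beta\le2\delta_-$ and $\alpha L(1+n\beta)<130$. Consequently $\alpha L<15$, and the hypothesis gives $n\alpha\beta L\ge2.4\cdot10^5$ and $n\ge100$.

Put $m=\lfloor n/100\rfloor$, $s=\gamma L/5$, and $\varphi=\pi/m$. Then

$$0<r<2,\qquad0<s<1,\qquad m\ge n/200,\qquad msr\ge240.$$

Let $\mathsf R$ be the rotation of $\mathbb R^2$ through the angle $\varphi$, and let $e_1=(1,0)^\top$. Use the natural order of the losses

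$$f_1=\dots=f_{n-m}=0,\qquad f_{n-m+l}(x)=\frac L{10}\langle\mathsf R^le_1,x\rangle^2\quad(1\le l\le m).$$

Their average has Hessian $\frac{mL}{10n}I\succeq\frac L{2000}I$.

**Step 1: the product of the step matrices.** With $\mathsf J=\operatorname{diag}(1-s,1)$, the nontrivial step matrices are $\mathsf R^l\mathsf J\mathsf R^{-l}$. Their ordered product is $\mathsf A=-(\mathsf J\mathsf R^{-1})^m$. The characteristic polynomial of $\mathsf J\mathsf R^{-1}$ is

$$(\zeta-1)(\zeta-1+s)+(2-s)(1-\cos\varphi)\zeta.$$

It is positive at $0$ and $1$. At $\zeta=1-\eta$ with $2\varphi^2/s\le\eta\le s/2$, it is at most $-\eta s/2+\varphi^2\le0$. This interval of $\eta$ has positive length because $ms\ge120$. The roots therefore satisfy

$$1-2\varphi^2/s\le\zeta_1<1,\qquad0<\zeta_2\le1-s/2.$$

Hence $\zeta_1^m\ge1-2\pi^2/(ms)\ge1-r/12$ and $\zeta_2^m\le e^{-60}$. For $\mathsf G=I+(1+r)\mathsf A$ we obtain $\|\mathsf G\|\le4$ and

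$$\det\mathsf G=\big(1-(1+r)\zeta_1^m\big)\big(1-(1+r)\zeta_2^m\big)\le-\frac{3r}4\cdot\frac23=-\frac r2.$$

**Step 2: an unstable eigenvalue.** Let $u_t=rh\tilde v_t$. Then

$$\tilde x_{t+1}=\mathsf A\tilde x_t-\mathsf Bu_t,\qquad u_{t+1}+ru_t=r(\tilde x_t-\tilde x_{t+1}),\tag{27}$$

where $\mathsf B$ is the average, over $i\in[n]$, of the product of the step matrices after step $i$. These products have norm at most one, and $n-m$ of them equal $\mathsf A$. Thus $\|\mathsf B-\mathsf A\|\le1/50$.

The epoch matrix acting on $(\tilde x_t,u_t)$ is

$$\mathsf M=\begin{pmatrix}\mathsf A&-\mathsf B\\r(I-\mathsf A)&r(\mathsf B-I)\end{pmatrix}.$$

In $\mathsf M+(1+r)I$, add $r$ times the first block row to the second, which becomes $(r(2+r)I,\ I)$. Taking the Schur complement gives

$$\det\big(\mathsf M+(1+r)I\big)=(1+r)^2\det(\mathsf G+\mathsf E),\qquad\mathsf E=\frac{r(2+r)}{1+r}(\mathsf B-\mathsf A).$$

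Since $\|\mathsf E\|\le r/25$ and the matrices are $2\times2$,

$$\det(\mathsf G+\mathsf E)\le\det\mathsf G+2\|\mathsf G\|\|\mathsf E\|+\|\mathsf E\|^2\le-\frac r2+\frac{8r}{25}+\frac{2r}{625}<0.$$

As $\det(\mathsf M+zI)>0$ for large $z$, the matrix $\mathsf M$ has a real eigenvalue $-z$ with $z>1+r$.

**Step 3: the initial point.** Let $(w_1,w_2)$ be a real left eigenvector for $-z$. If $w_1=0$, then $w_2^\top(I-\mathsf A)=0$. This forces $w_2=0$, because the eigenvalues of $\mathsf A$ are negative. So $w_1\ne0$.

Starting from $\tilde x_0=w_1$ and $u_0=0$, we have $\langle w_1,\tilde x_t\rangle+\langle w_2,u_t\rangle=(-z)^t\|w_1\|^2$. Eliminating $u_t$ by (27) gives

$$\langle w_1,\tilde x_{t+1}+r\tilde x_t\rangle+r\langle w_2,\tilde x_t-\tilde x_{t+1}\rangle=(r-z)(-z)^t\|w_1\|^2.$$

Therefore $\limsup_t\|\tilde x_t\|^{1/t}\ge z>1$. ■

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

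Apply Lemma 2 with $\tau=\tau_*$, and let $\hat V_t=\min_{x^*\in X^*}V_t(x^*)$. Taking $x^*$ to be the projection of $y_t$ in (11) gives

$$\mathbb E_t\hat V_{t+1}\le\hat V_t-c\mathcal D_t+C\Lambda\nu.$$

Assumption 2 implies

$$\operatorname{dist}^2(y_t,X^*)\le\frac6\mu(F(p_t)-F^*)+3\|\tilde x_t-p_t\|^2+3H^2\|\tilde v_t\|^2.$$

Using (10) and $\rho\le\min\{HL,1+1/(HL)\}\le2$, we obtain

$$\hat V_t\le C\Big(\frac1{H\mu}+1+\frac1{\delta_++1/(HL)}\Big)\mathcal D_t\le\frac C\rho\mathcal D_t.$$

Thus $\mathbb E\hat V_{t+1}\le(1-c\rho)\mathbb E\hat V_t+C\Lambda\nu$, where we may take $c\le1/4$. Iterate this inequality from (12). By (10), $\operatorname{dist}^2(\tilde x_t,X^*)\le6H\hat V_t$, which proves the first assertion.

The second assertion follows in the same way from the pathwise part of Lemma 2, with $\rho=1/(16\kappa)$. ■

### C.2 Proof of Corollary 1

Definition (13) gives $\psi=2\delta+1/(\kappa\psi)$. Hence $\kappa\psi\delta_-\le1/2$, and the chosen stepsize satisfies the condition of Theorem 4. Moreover,

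$$H\mu=\frac{c_0}2\min\Big\{\frac n{\kappa\Lambda},\psi\Big\},\qquad\delta_++\frac1{HL}\ge\delta_++\frac1{\kappa\psi}\ge\frac\psi2.$$

The result follows from Theorem 4 with $\nu=0$. ■

### C.3 Proof of Theorem 5

(a) Write the limit superior as $1-\varepsilon$. We may assume $\varepsilon>0$. Then (17) holds. For $a\in\{\mu,L/5\}$, we have $\theta,\chi\in(0,1]$ and $\theta\ne1$, so Lemma 5 gives $|z_1|,|z_2|\le1-\varepsilon$.

For $a=\mu$, the numbers $1-z_1$ and $1-z_2$ have sum $2-\theta+r(1-\chi)\ge1$ and product $H\mu\chi\le H\mu$. One has modulus at least $1/2$, and both have modulus at least $\varepsilon$. With (17), this gives

$$\varepsilon\le2H\mu\le100n/\kappa,\qquad\varepsilon\kappa\delta_-\le80.\tag{28}$$

Suppose $\beta\le3/5$, so that $r\le3/2$. For $a=L/5$, the numbers $1+z_1$ and $1+z_2$ have sum at least $1/2$. The same argument, followed by (16) and (28), yields

$$\varepsilon\le4P(-1)\le16\delta_++\frac{240}{HL}\le16\delta_++\frac{480}{\kappa\varepsilon}.$$

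Thus $\varepsilon\le16\delta_++22/\sqrt\kappa$. If instead $\beta>3/5$, then (28) gives $\varepsilon\le400/\kappa$. In all cases, $\varepsilon\le C(\delta_++\kappa^{-1/2})$.

For $\delta\ge0$, we have $\psi\ge\max\{2\delta,\kappa^{-1/2}\}$. For $\delta<0$, we have $1/\psi\le2\kappa\delta_-+\sqrt\kappa$. Together with (28), these bounds give $\varepsilon\le C\min\{n/\kappa,\psi\}$.

(b) If $\alpha L(1+n\beta)\ge2.5\cdot10^5$, use the example from Theorem 3(b), which satisfies Assumption 2 because $\kappa\ge2000$. Otherwise use the example from part (a), for which

$$\varepsilon\le2H\mu\le\frac{Cn}{\kappa(1+n\beta)}.\qquad■$$
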